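# Distributed Submodular Maximization without Large Cliques

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the greedy algorithm for distributed submodular maximization when each of $n$ agents sees only the choices of its in-neighbors in a directed acyclic graph. The known guarantees are $1/(n-\omega+2)$, in terms of the clique number, and its refinement $1/(\alpha^*+1)$, in terms of the fractional independence number. Both are below $\omega/n$. We prove a guarantee that is never weaker and does not need large cliques, together with an upper bound in terms of bicliques. It follows that the best efficiency of a graph with clique number at most $k$ is $n^{-\Theta(1/\log k)}$, for $2\le k\le n^{1/\log\log n}$. Our guarantee can exceed $1/(\alpha^*+1)$ by a factor $n/2^{O(\sqrt{\log n})}$, and no valid guarantee can do better, apart from the constant in the exponent. We also construct graphs with efficiency $1/3$ and arbitrarily large $\alpha^*$. The constant $1/3$ is optimal.

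## I. Introduction

In sensor coverage, information gathering and task assignment, a team of agents often has to maximize a submodular function of its members' choices. If the agents act in turn and each sees all earlier choices, the greedy algorithm obtains at least half of the optimum [1]. Gharesifard and Smith [2] asked what remains of this guarantee when observations are restricted to the edges of a directed acyclic graph (DAG) $\mathcal G$ on $n$ agents. For the worst-case ratio $\gamma(\mathcal G)$, called the efficiency, they proved
$$\frac1{n-\omega(\mathcal G)+2}\le\gamma(\mathcal G)\le\frac{\chi(\mathcal G)}n, \tag{1}$$
where $\omega$ is the clique number and $\chi$ the chromatic number. Grimsman, Ali, Hespanha and Marden [3] strengthened the lower bound to
$$\gamma(\mathcal G)\ge\frac1{\alpha^*(\mathcal G)+1}, \tag{2}$$
where $\alpha^*$ is the fractional independence number. To our knowledge, (2) is the best published graph-theoretic guarantee; see the survey [4]. Worst-case functions for individual small graphs can be found by linear programming [5].

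Theorem 1 of [3] also asserts that $\gamma\le1/\alpha^*$, which would leave almost no room above (2). That assertion is incorrect (Remark 4.5). We determine how much room there is.

The bounds (1) and (2) use submodularity one clique at a time. In index coding, it is known that submodularity gives more when different observation sets are combined. Examples are the alignment chains of [6], [7] and the gap of order $n^{0.139}$ that Blasiak, Kleinberg and Lubetzky [8] obtained from lexicographic products. Our lower bounds are in the same spirit. Other borrowed ideas are credited where they are used.

*Statement of Contributions.* We introduce a graph parameter $\tau\le\alpha^*$ and prove that $\gamma\ge1/(\tau+1)$ on every DAG (Theorem 4.3). We construct graphs for which both $\tau$ and $\omega$ are small (Theorem 4.6). On some of them the new guarantee is $1/\mathrm{polylog}(n)$, while (2) gives only $n^{-1+o(1)}$. A second construction has efficiency $1/3$ although (2) is arbitrarily close to zero (Theorem 4.9).

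We then strengthen the upper bound in (1) (Theorem 5.2) and deduce that $\gamma\le4n^{-1/(1+\log\omega)}$ on every DAG. Our main result, Theorem 5.4, combines the two sides. Up to constants in the exponents, it determines the best efficiency compatible with a clique number $k\le n^{1/\log\log n}$, and the largest factor by which (2) can be improved.

## II. Preliminaries

Logarithms are in base two. A *polymatroid* is a normalized, monotone, submodular set function $g$. We write $g(A\mid Q)=g(A\cup Q)-g(Q)$ and omit braces around singletons. This quantity is nonnegative, nondecreasing in $A$ and nonincreasing in $Q$. It satisfies the chain rule
$$g(A\cup B\mid Q)=g(A\mid Q)+g(B\mid A\cup Q),$$
and $g(\cdot\mid Q)$ is again a polymatroid.

Cliques and independent sets of a DAG are those of its underlying undirected graph, and $\alpha$ is the independence number. The number $\alpha^*$ is the largest total weight of a nonnegative vertex weighting in which every clique has weight at most one. By duality, it is also the least total weight of a fractional cover of the vertices by cliques. In particular,
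$$n/\omega\le\alpha^*\le n-\omega+1.$$

We use two standard results.

*Local lemma* [9, Lemma 5.1.1]. Consider finitely many events $E_T$, each determined by a subset $T$ of a family of independent random variables. Suppose there are numbers $y_T\in[0,1)$ with $\Pr(E_T)\le y_T\prod_{T'}(1-y_{T'})$ for every $T$, where the product is over the sets $T'\ne T$ that meet $T$. Then with positive probability none of the events occurs.

*Motzkin–Straus inequality* [10]. In a graph with clique number $\omega$, two vertices drawn independently from the same distribution are adjacent with probability at most $1-1/\omega$.

## III. Problem Statement

We use the model of [2]. The agents form the set $V=\{1,\dots,n\}$. Agent $i$ has a finite strategy set $X_i$, and the objective $f$ is a polymatroid on $\bigcup_iX_i$. The information graph $\mathcal G=(V,E)$ has $j<i$ for every edge $(j,i)$. Agent $i$ *observes* the agents in $\mathcal N(i)=\{j:(j,i)\in E\}$. It selects
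$$x_i\in\operatorname*{argmax}_{x\in X_i}f\big(x\mid X_{\rm in}(i)\big),\qquad X_{\rm in}(i)=\{x_j:j\in\mathcal N(i)\}, \tag{3}$$
with ties broken arbitrarily.

Let $(x_1^*,\dots,x_n^*)$ be an optimal choice of one strategy per agent. The *efficiency* $\gamma(\mathcal G)$ is the infimum of $f(x_1,\dots,x_n)/f(x_1^*,\dots,x_n^*)$ over all instances with positive optimum and all runs of (3).

**Problem 3.1.** Determine the largest efficiency $\Gamma(n,k)$ of a DAG with $n$ vertices and clique number at most $k$.

On such a graph, neither (1) nor (2) can certify an efficiency above $k/n$.

For a nonempty set $B\subseteq V$, put $\mathcal N(B)=\bigcap_{i\in B}\mathcal N(i)$. We write $A\Rightarrow B$ if every agent of $B$ observes every agent of $A$. Such sets are necessarily disjoint.

## IV. The distributed greedy algorithm: lower bounds beyond cliques

We start from a reduction that is contained in the proof of (2) in [3].

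**Lemma 4.1.** *Suppose that $\sum_{i\in V}g(i\mid\mathcal N(i))\le\beta\,g(V)$ for every polymatroid $g$ on $V$. Then $\gamma(\mathcal G)\ge1/(\beta+1)$.*

*Proof.* Given a run of (3), let $g(S)=f(\{x_i:i\in S\})$, which is a polymatroid. By monotonicity, submodularity and (3),
$$f(x_1^*,\dots,x_n^*)\le g(V)+\sum_if\big(x_i^*\mid X_{\rm in}(i)\big)\le g(V)+\sum_ig\big(i\mid\mathcal N(i)\big).\qquad∎$$

The next inequality treats two groups of agents as one, at the price of a correction term.

**Lemma 4.2.** *Let $g$ be a polymatroid on $V$, and put $d(B)=g(B\mid\mathcal N(B))$. For nonempty $A,B\subseteq V$,*
$$d(A)+d(B)\le d(A\cup B)+g\big(A\mid\mathcal N(B)\big).$$

*Proof.* Let $Q=\mathcal N(A\cup B)=\mathcal N(A)\cap\mathcal N(B)$. Then $d(A)\le g(A\mid Q)$, and
$$d(B)\le g\big(A\cup B\mid\mathcal N(B)\big)\le g\big(A\mid\mathcal N(B)\big)+g(B\mid A\cup Q).$$
Add the two inequalities and apply the chain rule. ∎

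A *merge tree* is a rooted tree whose leaves are distinct agents and in which each internal node $v$ has a left and a right child. Let $A_v$ and $B_v$ be the sets of leaves under the left and the right child, respectively.

- The node $v$ is *closed* if $A_v\Rightarrow B_v$, and *open* otherwise.
- A sequence of internal nodes $v_1,\dots,v_t$ is a *chain* if $A_{v_i}\Rightarrow B_{v_j}$ whenever $i<j$. A single node is always a chain.
- The *cost* of the tree is one plus the least number of chains that together contain all its open nodes.

Define
$$\tau(\mathcal G)=\min\sum_{\mathcal T}y_{\mathcal T}\operatorname{cost}(\mathcal T).$$
The minimum is over nonnegative weights on merge trees such that, for each agent, the trees having it as a leaf have total weight at least one.

**Theorem 4.3.** *For every DAG $\mathcal G$,*
$$\gamma(\mathcal G)\ge\frac1{\tau(\mathcal G)+1}\ge\frac1{\alpha^*(\mathcal G)+1}\ge\frac1{n-\omega(\mathcal G)+2}.$$

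*Proof.* Let $g$ be a polymatroid and $\mathcal T$ a merge tree with leaf set $U$. Summing Lemma 4.2 over the internal nodes gives
$$\sum_{i\in U}g\big(i\mid\mathcal N(i)\big)\le d(U)+\sum_vg\big(A_v\mid\mathcal N(B_v)\big). \tag{4}$$
Here $d(U)\le g(V)$, and closed nodes contribute zero. The nodes of a chain contribute
$$\sum_jg\big(A_{v_j}\mid\mathcal N(B_{v_j})\big)\le\sum_jg\big(A_{v_j}\mid A_{v_1}\cup\dots\cup A_{v_{j-1}}\big)\le g(V).$$
Thus the right side of (4) is at most $\operatorname{cost}(\mathcal T)\,g(V)$. Multiply by $y_{\mathcal T}$, sum over the trees, and apply Lemma 4.1. This proves the first inequality.

A clique has a merge tree of cost one: add its members in increasing order, each as a right child. Hence $\tau\le\alpha^*\le n-\omega+1$. ∎

**Example 4.4 (Projective planes).** Take a projective plane of order $q$, with $N=q^2+q+1$ points and as many lines. Order the points and the lines. The agents are the incident pairs $(l,p)$, in lexicographic order. Agent $(l,p)$ observes $(l',p')$ if $l'<l$, $p'<p$ and $p\in l'$. This graph is known from constructive Ramsey theory [11], [12].

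A triangle $(l_1,p_1)<(l_2,p_2)<(l_3,p_3)$ would put both $p_2$ and $p_3$ on both $l_1$ and $l_2$. So there is no triangle, and $\alpha^*\ge(q+1)N/2$.

On each line, merge the agents in increasing order, each as a right child. For a fixed point $p$, the nodes that add an agent $(l,p)$ form a chain when ordered by $l$. Joining the $N$ resulting trees takes $N-1$ further nodes. Hence $\tau\le1+N+(N-1)=2N$. For $q=4$ there are $105$ agents, with $\gamma\ge1/43$ and $\alpha^*\ge52.5$.

**Remark 4.5 (The upper bound in [3]).** This example contradicts the inequality $\gamma\le1/\alpha^*$. The argument for it in [3] gives the greedy strategies weights $z_i$ that sum to at most one on each clique, and caps their joint value at one. It needs agent $i$ to see the marginal reward $z_i$. For $z_i>0$, this requires the weight of $\mathcal N(i)\cup\{i\}$ to be at most one, which can fail when $\mathcal N(i)$ is not a clique. The proof of (2) is not affected.

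### A. Efficient Graphs with Small Cliques

**Theorem 4.6.** *Let $L\ge2$, $s\ge L^{13}$ and $1\le n\le2^L$ be integers. There is a DAG on $n$ vertices with*
$$\tau\le Ls^2+1\qquad\text{and}\qquad\log\omega\le\frac{352L}{\log s}.$$

We color a complete binary tree and insert the edges that make each color class a chain.

A *node* is a binary string $v$ of length $|v|<L$, and $|v|$ is its *level*. Each level has its own palette of $s^2$ colors, and $c(v)$ is the color of $v$. The agents are the strings of length $L$, in lexicographic order. Agent $a'$ observes agent $a$ if there are nodes $v<v'$ of the same color such that $v0$ is a prefix of $a$ and $v'1$ is a prefix of $a'$. This forces $a<a'$.

Every color class is a chain, so the complete binary tree has cost at most $Ls^2+1$. The same bound holds for any induced subgraph, by deleting the unused branches and suppressing nodes with one child. It remains to choose $c$ so that all cliques are small.

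Put $\varepsilon=8/\log s$. A *subtree* is a nonempty connected set of nodes. We need a coloring that resembles a list tree code [13], [14].

**Lemma 4.7.** *There is a coloring such that, for every subtree $T$ and every $S\subseteq T$ with $|c(S)|\le s$,*
$$|S|\le|c(S)|+\varepsilon|T|. \tag{5}$$

*Proof.* Color the nodes independently and uniformly from their palettes. Let $E_T$ be the event that (5) fails for some such $S\subseteq T$. On this event there are disjoint $S_1,S_2\subseteq T$ with $|S_1|\le s$, $|S_2|>\varepsilon|T|$ and $c(S_2)\subseteq c(S_1)$. Therefore
$$\Pr(E_T)\le3^{|T|}s^{-\varepsilon|T|}=(3/256)^{|T|}.$$

A subtree of size $t$ can be traversed from any of its nodes by a walk of length $2(t-1)$. Thus a node $v$ lies in at most $9^t$ subtrees of size $t$. With $y_T=36^{-|T|}$ we get $\sum_{T\ni v}y_T\le1/3$, and so $\prod_{T\ni v}(1-y_T)\ge2/3$. It follows that
$$y_T\prod_{T'\cap T\ne\emptyset}(1-y_{T'})\ge54^{-|T|}\ge\Pr(E_T).$$
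The local lemma applies. ∎

Fix such a coloring. We will also use a weighted form of (5). Let $T$ be a subtree with $|T|\le s$, and let $w:T\to\mathbb R_{\ge0}$ be nonincreasing from parent to child. Each nonempty set $\{v\in T:w(v)>\theta\}$ is a subtree. Apply (5) with $S$ equal to this entire subtree, and integrate over $\theta\ge0$. Writing $T_\kappa$ for the nodes of color $\kappa$ in $T$, we obtain
$$\sum_{\kappa\in c(T)}\Big(\sum_{v\in T_\kappa}w(v)-\max_{v\in T_\kappa}w(v)\Big)\le\varepsilon\sum_{v\in T}w(v). \tag{6}$$

Two strings of equal length are *linked by the color $\kappa$* if there are distinct nodes $v,v'$ of color $\kappa$ such that $v0$ is a prefix of one string and $v'1$ is a prefix of the other. They are *linked* if some color links them. The members of a clique are pairwise linked. We first bound pairwise linked families that span few levels.

**Lemma 4.8.** *Suppose that $\varepsilon\le1/9$. Let $u$ be a node, and let $1\le h\le L-|u|$ satisfy $(2^{10\varepsilon h}+1)L\le s$. Every pairwise linked family $C$ of extensions of $u$ of length $|u|+h$ has $|C|\le2^{10\varepsilon h}$.*

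*Proof.* A counterexample would contain one of size $\lfloor2^{10\varepsilon h}\rfloor+1$, so we may assume that $1\le|C|\le s/L$. Let $T$ consist of the proper prefixes of members of $C$ that have length at least $|u|$. Then $|T|\le s$.

For $v\in T$, let $p(v)$ be the fraction of $C$ that extends $v$. In each color class of $T$, call one node with largest $p$ the *leader* and the others *followers*. Let $\nu(a)$ be the number of followers that are prefixes of $a$. By (6) with $w=p$, the average of $\nu$ over $C$ is at most $\varepsilon h$.

We first remove the links between two followers, as in the proof of Hansel's lemma [15]. Draw an independent uniform bit for each color. Keep $a\in C$ if each follower on its path is followed in $a$ by the bit of that follower's color. The colors on a path are distinct, so $a$ is kept with probability $2^{-\nu(a)}$. By convexity, some outcome keeps a family $C'$ with
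$$|C'|\ge2^{-\varepsilon h}|C|.$$
Every link within $C'$ uses a leader and a follower.

Put $\lambda=9\varepsilon$, and write $C'_z$ for the members of $C'$ that extend a string $z$. Among the extensions $z$ of $u$ of length at most $|u|+h$, including $u$, choose one that maximizes $2^{\lambda|z|}|C'_z|$. Then $|C'|\le2^{\lambda h}|C'_z|$, so it suffices to prove that $|C'_z|=1$.

Suppose that $|C'_z|\ge2$. Let $T'\subseteq T$ consist of the proper prefixes of members of $C'_z$ that have length at least $|z|$. By the choice of $z$, every $v\in T'$ satisfies
$$p'(v):=|C'_v|/|C'_z|\le2^{-\lambda(|v|-|z|)}.$$
Consider a color that occurs in $T'$ at level $|z|+j$. Let $P$ and $M$ be the sum and the maximum of $p'$ over its nodes in $T'$. Let $r$ be the value of $p'$ at its leader, with $r=0$ if the leader is outside $T'$. Either $r=M$, or $r<M$ and $r+M\le P$. In both cases $r(P-r)\le M(P-M)$. Hence this color links two independent uniform members of $C'_z$ with probability at most
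$$2r(P-r)\le2\cdot2^{-\lambda j}(P-M).$$

Sum over the colors and apply (6) on $T'$ with $w(v)=2^{-\lambda(|v|-|z|)}p'(v)$. The two members are linked with probability at most
$$2\varepsilon\sum_{j\ge0}2^{-\lambda j}\le\frac{4\varepsilon}\lambda=\frac49,$$
where we used $1-2^{-\lambda}\ge\lambda/2$ for $\lambda\le1$. But they are distinct, and therefore linked, with probability at least $1/2$. This is a contradiction. ∎

Lemma 4.8 handles only families with fewer than $s$ members. For larger families we examine one color at a time, in such a way that at most $s$ colors are ever examined.

*Proof of Theorem 4.6.* Let $C$ be a nonempty clique. We show that $|C|\le2^{44\varepsilon L}$, which is the claimed bound. This is trivial if $\varepsilon\ge1/44$, so assume $\varepsilon<1/44$. Set
$$h=\lceil(\log L)/\varepsilon\rceil,\qquad W=2^{10\varepsilon h}.$$
Then $L^{10}\le W\le2L^{10}$ and $(W+1)L\le s$, so Lemma 4.8 applies to all heights up to $h$. It settles the case $L\le h$. Assume from now on that $L>h$, so that $L>44$. Put
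$$\delta=\frac1{2LW},\qquad\eta=W^{-3},\qquad J=6L^2W.$$
The bounds on $W$ give
$$J+1\le s,\qquad2(J+1)\eta\le\delta/3,\qquad\eta\le1/(2W). \tag{7}$$

*Step 1: A procedure.* We maintain a node $u$, a nonempty set $R\subseteq C$ of extensions of $u$, a list $\mathcal K$ of colors, a prefix-closed set $T$ of nodes, and a set of *charged* nodes. Initially $u$ is the root, $R=C$, and the other three are empty. A node is *marked* if its color is in $\mathcal K$.

An agent $a$ has weight $4^{\sigma(a)}$, where $\sigma(a)$ counts its charged prefixes. Let $\Phi$ be the total weight of $R$, and let $\mu$ be the probability distribution on $R$ proportional to the weights. The *mass* of a node is the $\mu$-probability of its extensions. While $|u|+h<L$, perform one of the following two operations.

*Descent.* If some node at level $|u|+h$ has mass at least $\eta$, make it the new $u$ and restrict $R$ to its extensions.

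*Pruning.* Otherwise, every node at level at least $|u|+h$ has mass below $\eta$. For a color $\kappa$ and a bit $e$, let $R_\kappa^e$ be the set of members of $R$ that have a prefix $ve$ with $c(v)=\kappa$. Choose a color $\kappa$ at level at least $|u|+h$ such that $R_\kappa^0$ and $R_\kappa^1$ are both nonempty and the heavier of them has probability at least $\delta$. Then do the following.

1. Add $\kappa$ to $\mathcal K$, and delete the lighter of $R^0_\kappa,R^1_\kappa$ from $R$, breaking ties arbitrarily.
2. As long as there is a prefix-closed set of nodes $T'\supsetneq T$ such that at least a fraction $2\varepsilon$ of $T'\setminus T$ is marked, replace $T$ by $T'$.
3. Charge all nodes of color $\kappa$ that are outside $T$.

No color is chosen twice, since one of its two sets stays empty once it has been chosen.

*Step 2: The required color exists.* Draw $a,a'$ independently from $\mu$. By Lemma 4.8 and the Motzkin–Straus inequality, their prefixes of length $|u|+h$ are linked with probability at most $1-1/W$. Also $\Pr(a=a')\le\eta\le1/(2W)$. Distinct members of $R$ are linked. Thus, summing over the colors at levels at least $|u|+h$,
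$$\sum_\kappa2\mu(R_\kappa^0)\mu(R_\kappa^1)\ge\frac1{2W}.$$
Each agent has one prefix per level, so $\sum_\kappa\big(\mu(R_\kappa^0)+\mu(R_\kappa^1)\big)\le L$. Since $2xy\le\max\{x,y\}(x+y)$ for $x,y\ge0$, some color with both sets nonempty has a set of probability at least $\delta$.

*Step 3: At all times, $\sigma(a)\le2\varepsilon L$ for every $a$.* Suppose that $t^*$ prunings have been performed. Let $T_t$ be the set $T$ after pruning $t$, and let $e_t$ be the number of prefixes of $a$ in $T_t$. Put $e_0=0$ and $e_{t^*+1}=L$. For $0\le t\le t^*$, let $I_t$ consist of the prefixes of $a$ with lengths in $[e_t,e_{t+1})$.

A node of $I_t$ can have been charged only during the first $t$ prunings, because it belongs to $T_{t'}$ for $t<t'\le t^*$. In particular, $I_0$ has no charged nodes. For $t\ge1$, every charged node of $I_t$ was already marked when $T_t$ was computed. The set $T_t\cup I_t$ is prefix-closed, so the stopping rule in item 2 shows that there are at most $2\varepsilon|I_t|$ such nodes. Summing over $t$ proves the claim.

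*Step 4: Each pruning increases $\Phi$.* Consider a pruning after which $|\mathcal K|\le J+1$. Let $m$ be the number of marked nodes in the updated set $T$. By construction, $m\ge2\varepsilon|T|$. By (5) and (7),
$$m\le|\mathcal K|+\varepsilon|T|\le|\mathcal K|+m/2,$$
so $m\le2(J+1)$. Before this pruning, each node of color $\kappa$ had mass below $\eta$. Those that remain uncharged therefore had total mass at most $\delta/3$.

Let $x\ge\delta$ be the probability of the heavier set. We delete probability at most $x$, and we quadruple the weights on a set of probability at least $x-\delta/3$. Thus $\Phi$ is multiplied by at least
$$1-x+3(x-\delta/3)\ge1+\delta.$$

There are at most $L/h$ descents. Together they multiply $\Phi$ by at least $\eta^{L/h}=2^{-30\varepsilon L}\ge2^{-L}$. Initially $\Phi\ge1$, and by Step 3 we always have $\Phi\le2^L4^{2\varepsilon L}\le2^{2L}$. If $t\le J+1$ prunings have been performed, it follows that $(1+\delta)^t\le2^{3L}$, and hence $t\le3L/\delta=J$. By induction, there are at most $J$ prunings, and every one of them increases $\Phi$.

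*Step 5: Conclusion.* The procedure stops with $1\le L-|u|\le h$. By Lemma 4.8, $|R|\le W\le2^{10\varepsilon L}$. Therefore
$$2^{-30\varepsilon L}|C|\le\Phi\le2^{10\varepsilon L}\,4^{2\varepsilon L},$$
which gives $|C|\le2^{44\varepsilon L}$. ∎

### B. Constant Efficiency with Unbounded Fractional Independence Number

The bound (1) guarantees efficiency $1/3$ for a complete DAG with one edge removed. The same guarantee holds for some graphs that admit no small fractional cover by cliques. They are complements of the triangle-free graphs obtained from Tutte's construction [16].

**Theorem 4.9.** *For every $K$ there is a DAG with $\gamma\ge1/3$ and $\alpha^*\ge K$.*

*Proof.* Fix an integer $\Lambda\ge\max\{1,2K\}$. Let $\mathcal G_1$ be a single agent. Given $\mathcal G_t$ on a vertex set $Z$, form $\mathcal G_{t+1}$ from $M$ consecutive copies $Z_1,\dots,Z_M$ of $\mathcal G_t$, followed by a set $P$ of $m\ge|Z|$ new agents. Assign to copy $j$ an injection $\pi_j:Z_j\to P$, using each injection of $Z$ into $P$ equally often. Within a copy, keep the edges of $\mathcal G_t$. Include every other forward edge, except the edges $(z,\pi_j(z))$ for $z\in Z_j$. The numbers $m$ and $M$ depend on $t$ and are chosen below.

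*Efficiency.* We prove by induction that every polymatroid $g$ on the vertex set $V$ of $\mathcal G_t$ satisfies
$$\sum_{i\in V}\Big[g\big(i\mid\mathcal N(i)\big)+g(i\mid V\setminus i)\Big]\le2g(V). \tag{8}$$
Lemma 4.1 then gives $\gamma\ge1/3$. For $t=1$, (8) is an equality.

Consider $\mathcal G_{t+1}$, and put $Y=\bigcup_jZ_j$. For $z\in Z_j$, let $r(z)=g\big(z\mid(Z_1\cup\dots\cup Z_j)\setminus z\big)$. Apply the induction hypothesis on $Z_j$ to $g(\cdot\mid Z_1\cup\dots\cup Z_{j-1})$ and sum over $j$. This gives
$$\sum_{z\in Y}\Big[g\big(z\mid\mathcal N(z)\big)+r(z)\Big]\le2g(Y). \tag{9}$$

For $p\in P$, let $D_p$ be the set of agents mapped to $p$, and let $V_p$ be the set of all agents preceding $p$. The sets $D_p$ partition $Y$, and $\mathcal N(p)=V_p\setminus D_p$. Expanding by the chain rule in two orders, we obtain
$$\begin{aligned}g\big(p\mid\mathcal N(p)\big)+\sum_{z\in D_p}g(z\mid V\setminus z)&\le g\big(D_p\cup p\mid\mathcal N(p)\big)\\&\le\sum_{z\in D_p}r(z)+g(p\mid V_p).\end{aligned} \tag{10}$$
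In the first inequality, $p$ is added first. In the second, the members of $D_p$ are added in increasing order and $p$ is added last. Since $D_p$ meets each copy at most once, a member $z\in Z_j$ is then conditioned on a superset of $(Z_1\cup\dots\cup Z_j)\setminus z$.

Finally, $g(p\mid V\setminus p)\le g(p\mid V_p)$. Add this inequality and (10), for all $p$, to (9). The terms $r(z)$ cancel, and $\sum_pg(p\mid V_p)=g(V)-g(Y)$. This proves (8).

*Fractional independence number.* Give the agent of $\mathcal G_1$ weight one. In $\mathcal G_{t+1}$, divide the weights in each copy by $M$, and give each agent of $P$ weight $1/m$. The total weight of $\mathcal G_t$ is then $t$.

Declare each agent *available* independently with probability $y$. Let $\psi_t(y)$ be the expected largest weight of a clique of available agents in $\mathcal G_t$. We choose the parameters so that
$$\psi_t(y)\le\Lambda y+t/\Lambda\qquad\text{for all }y\in[0,1]. \tag{11}$$
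This holds for $t=1$, since $\psi_1(y)=y$.

For the inductive step, let $Q\subseteq P$ and $x=|Q|/m$. In each copy $Z_j$, take the largest weight, measured in $\mathcal G_t$, of a clique of available agents outside $\pi_j^{-1}(Q)$. Let $S_Q$ be the average of these $M$ numbers. The largest weight of an available clique in $\mathcal G_{t+1}$ is the maximum of $x+S_Q$ over the available sets $Q$.

A uniformly random map $Z\to P$ sends each agent outside $Q$ independently with probability $1-x$. It fails to be injective with probability at most $|Z|^2/m$. Hence
$$\mathbb ES_Q\le\psi_t\big(y(1-x)\big)+t|Z|^2/m.$$
Also $\mathbb E|S_Q-\mathbb ES_Q|\le t/\sqrt M$, because $S_Q$ averages independent variables in $[0,t]$.

Let $y'$ be the available fraction of $P$, so that $\mathbb E|y'-y|\le1/\sqrt m$. If $Q$ is available, then $x\le y'$, and
$$x+\Lambda y(1-x)\le\Lambda y+x-\Lambda x^2+\Lambda|y'-y|\le\Lambda y+\frac1{4\Lambda}+\Lambda|y'-y|.$$
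Combining these estimates, and summing the deviations over the $2^m$ sets $Q$, yields
$$\psi_{t+1}(y)\le\Lambda y+\frac t\Lambda+\frac1{4\Lambda}+\frac\Lambda{\sqrt m}+\frac{t|Z|^2}m+\frac{2^mt}{\sqrt M}.$$
Choose first $m$ and then $M$ so large that the last three terms sum to at most $3/(4\Lambda)$. This proves (11).

Take $t=\Lambda^2$ and $y=1$. Every clique has weight at most $2\Lambda$, while the total weight is $\Lambda^2$. Thus $\alpha^*(\mathcal G_t)\ge\Lambda/2\ge K$. ∎

## V. Upper bounds using bicliques

We now show that an efficient graph must contain a large biclique within every large set of agents. For a nonempty $U\subseteq V$, let $b(U)$ be the largest $b\ge0$ for which there are $A,B\subseteq U$ with $|A|=|B|=b$ and $A\Rightarrow B$.

### A. Upper Bound via Adversarial Choice of a Rank Function

The following construction is in the spirit of the truncated matroids of Balcan and Harvey [17].

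**Lemma 5.1.** *For every nonempty $U\subseteq V$ there is a polymatroid $\rho$ on $U$ such that $\rho(U)\le3b(U)+1$ and $\rho(i\mid\mathcal N(i)\cap U)\ge1$ for all $i\in U$.*

*Proof.* Write $b=b(U)$. For $T\subseteq U$, let $m(T)$ be the number of agents $i\in U$ with $T\subseteq\mathcal N(i)$. The function $m$ is nonincreasing and supermodular, because each of the indicators it sums has these properties. Call $T$ *large* if $|T|>b$, and *small* otherwise. By the definition of $b$, large sets have $m(T)\le b$. Define
$$\phi(T)=\begin{cases}|T|&\text{if }T\text{ is small},\\3b+1-m(T)&\text{if }T\text{ is large},\end{cases}\qquad\rho(S)=\min_{T\subseteq S}\big(\phi(T)+|S|-|T|\big).$$
The function $\phi$ is nondecreasing. It is at most $b$ on small sets and lies in $[2b+1,3b+1]$ on large sets. In particular, $\rho(\emptyset)=0$ and $\rho(U)\le3b+1$.

To prove submodularity, let $T_1,T_2$ be minimizers for $S_1,S_2$. All small subsets of a given set yield the same value, so each $T_j$ may be taken empty or large. Use $T_1\cup T_2$ and $T_1\cap T_2$ as candidates for $S_1\cup S_2$ and $S_1\cap S_2$. Since cardinality is modular, it suffices to check that
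$$\phi(T_1)+\phi(T_2)\ge\phi(T_1\cup T_2)+\phi(T_1\cap T_2).$$
This is an equality if one of the sets is empty. It follows from the supermodularity of $m$ if $T_1\cap T_2$ is large. In the remaining case, the left side is at least $4b+2$ and the right side is at most $4b+1$.

Next let $i\notin S$, and let $T$ be a minimizer for $S\cup i$. If $i\notin T$, then $\rho(i\mid S)\ge1$. If $i\in T$, then $\rho(i\mid S)\ge\phi(T)-\phi(T\setminus i)\ge0$. Thus $\rho$ is monotone.

Finally, suppose in the second case that $S\subseteq\mathcal N(i)$. We claim that $\phi(T)-\phi(T\setminus i)\ge1$. This is immediate when $T\setminus i$ is small. When it is large, the claim holds because agent $i$ is counted by $m(T\setminus i)$ and not by $m(T)$. ∎

**Theorem 5.2.** *For every DAG $\mathcal G$,*
$$\gamma(\mathcal G)\le\min_{\emptyset\ne U\subseteq V}\frac{3b(U)+1}{|U|}\le\frac1{\alpha(\mathcal G)}\le\frac{\chi(\mathcal G)}n.$$

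*Proof.* Fix $U$ and take $\rho$ from Lemma 5.1. Give each $i\in U$ two strategies $a_i,o_i$. Give every other agent one strategy of no value. Let
$$f(S)=\rho(\{i\in U:a_i\in S\})+|\{i\in U:o_i\in S\}|.$$
There is a run of (3) in which every $i\in U$ selects $a_i$. Its value is at most $3b(U)+1$, whereas selecting every $o_i$ yields $|U|$. For the remaining inequalities, an independent set has $b(U)=0$, and $\alpha\ge n/\chi$. ∎

We pass from bicliques to cliques by the doubling argument familiar from Erdős–Hajnal theory [18].

**Corollary 5.3.** *Let $\gamma=\gamma(\mathcal G)$, and let $j\ge0$ be an integer. Every set of at least $(4/\gamma)^j$ agents contains a clique of size $2^j$. In particular,*
$$\gamma(\mathcal G)\le4\,n^{-1/(1+\log\omega(\mathcal G))}.$$

*Proof.* The case $j=0$ is trivial. Let $j\ge1$ and $|U|\ge(4/\gamma)^j$. Theorem 5.2 gives $3b(U)+1\ge4(4/\gamma)^{j-1}\ge4$. Hence $b(U)\ge1$, so $4b(U)\ge3b(U)+1$ and $b(U)\ge(4/\gamma)^{j-1}$. By induction, each side of a largest biclique in $U$ contains a clique of size $2^{j-1}$. The union of these two cliques is a clique.

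For $j=\lfloor\log\omega\rfloor+1$ there is no clique of size $2^j$. Thus $n<(4/\gamma)^j$, which gives the last assertion. ∎

### B. Comparison of Lower and Upper Bounds

**Theorem 5.4.** *Let $n\ge4$.*

*(i) For every $k\ge2$,*
$$(\log n)^{-60}\,n^{-1056/\log k}\le\Gamma(n,k)\le4\,n^{-1/(1+\log k)}.$$
*Consequently, as $n\to\infty$,*
$$\Gamma(n,k)=n^{-\Theta(1/\log k)}\qquad\text{uniformly for }2\le k\le n^{1/\log\log n}.$$

*(ii) Over the DAGs with $n$ vertices, as $n\to\infty$,*
$$\max_{\mathcal G}\ \gamma(\mathcal G)\big(\alpha^*(\mathcal G)+1\big)=\frac n{2^{\Theta(\sqrt{\log n})}}.$$

*Both parts remain true when the efficiency $\gamma$ is replaced by the guarantee $1/(\tau+1)$.*

*Proof.* We prove the lower bounds for $1/(\tau+1)$ and the upper bounds for $\gamma$. By Theorem 4.3, this covers both versions.

(i) The upper bound is Corollary 5.3. For the lower bound, apply Theorem 4.6 with
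$$L=\lceil\log n\rceil,\qquad s=L^{13}\big\lceil2^{352L/\log k}\big\rceil.$$
The resulting graph has $\omega\le k$. Since $2\le L\le\frac32\log n\le(\log n)^2$,
$$\tau+1\le2Ls^2\le8L^{27}2^{704L/\log k}\le(\log n)^{60}\,n^{1056/\log k}.$$
If $k\le n^{1/\log\log n}$, then $n^{1/\log k}\ge\log n$. The factors $(\log n)^{-60}$ and $4$ can then be absorbed into the exponents.

(ii) Take the graph from part (i) with $k=2^{\sqrt{\log n}}$. It has $\alpha^*\ge n/k$ and $\tau+1\le2^{O(\sqrt{\log n})}$, which gives the lower bound.

For the upper bound, consider any DAG. Put $x=\log(8/\gamma)$ and $j=\lfloor(\log n)/x\rfloor$, so that $1\le(4/\gamma)^j\le n2^{-j}$. By Corollary 5.3, we can remove cliques of size $2^j$ until fewer than $n2^{-j}$ agents remain. Covering these by singletons gives
$$\alpha^*+1\le3n2^{-j}\le6n\,2^{-(\log n)/x}.$$
Therefore
$$\gamma(\alpha^*+1)\le48\,n\,2^{-x-(\log n)/x}\le48\,n\,2^{-2\sqrt{\log n}}.\qquad∎$$

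**Remark 5.5 (The constant in Theorem 4.9 is optimal).** If $\gamma>1/3$, then $\alpha^*\le2$. We verify this with a variant of the sibling example in [3].

Suppose that $i,j$ are nonadjacent and that some agent $l$ observes $i$. Take three targets $t,t_i,t_j$ of unit value, and let $f$ count the targets covered. Agent $i$ may cover $t$ or $t_i$, agent $j$ may cover $t$ or $t_j$, and agent $l$ may cover $t$ or nothing. The other agents cover nothing. In one run of (3), both $i$ and $j$ cover $t$ and $l$ covers nothing. The optimum is three, so $\gamma\le1/3$.

Hence, if $\gamma>1/3$, every nonadjacent pair consists of sinks. The sinks form an independent set, so there are at most two of them by Theorem 5.2. At most one edge is missing, and $\alpha^*\le2$.

The table summarizes the bounds.

| Graph | Guarantee (2) | New lower bound | Upper bound |
|---|---|---|---|
| General DAG | $1/(\alpha^*+1)$ | $1/(\tau+1)$ | $\min_U(3b(U)+1)/\lvert U\rvert$ |
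| Best DAG with $\omega\le k$, for $2\le k\le n^{1/\log\log n}$ | below $k/n$ | $n^{-O(1/\log k)}$ | $n^{-\Omega(1/\log k)}$ |
| The case $k=n^{1/\log\log n}$ | $n^{-1+o(1)}$ | $(\log n)^{-O(1)}$ | $(\log n)^{-\Omega(1)}$ |
| Theorem 4.9, with $K>2$ | below $1/K$ | $1/3$ | $1/3$ |

## VI. Conclusions and future work

Covering the information graph by cliques can underestimate the efficiency of the greedy algorithm by a factor $n/2^{\Theta(\sqrt{\log n})}$, and merge trees recover a factor of this form. For $k\le n^{1/\log\log n}$, the best efficiency with clique number at most $k$ is $n^{-\Theta(1/\log k)}$.

Several questions remain open. The constants in our exponents are large and have not been optimized, so the lower bound in Theorem 5.4(i) is informative only when $k$ exceeds a large absolute constant. For $k>n^{1/\log\log n}$, we determine $\Gamma(n,k)$ only up to a polylogarithmic factor. In particular, we do not know whether constant efficiency is possible with $\omega\le\sqrt n$. Finally, the coloring in Lemma 4.7 is probabilistic, and an explicit one would be useful for network design.
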